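\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\adv}{adv}

\title{Mini-Batch Methods for SVMs Need Polynomially Many Rounds, Whatever the Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that learning as well as a soft-margin SVM is inherently sequential for every method that sees the data through polynomially many averages of polynomial precision (statistical queries). We construct isotropic data on which a linear predictor of norm $B$ has hinge loss $B^{-\Omega(1)}$, but on which any such method needs $B^{\Omega(1)}$ rounds to reach even $51\%$ accuracy. The method may choose any statistics, use unlimited computation, and output \emph{any predictor, linear or not}. The bound is unconditional, and extends to learning with short or locally private messages.
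\end{abstract}

\section{Introduction}

Stochastic methods train a linear Support Vector Machine (SVM) through a long sequence of cheap updates. Mini-batching shortens the sequence by averaging over many examples in each round. \citet{takac} showed that the gain, for both Pegasos and stochastic dual coordinate ascent, is governed by the spectral norm $\sigma^2$ of the data. Their bounds fall linearly with the batch size up to about $1/\sigma^2$, and then level off at about $\sigma^2/(\lambda\epsilon)$ rounds, for regularization $\lambda$ and accuracy $\epsilon$. Acceleration lowers this plateau, but it remains polynomial.

Is such a plateau unavoidable? Lower bounds for optimization do not settle this, because a learner need not solve the SVM problem. It only has to predict as well as the solution does. It could collect Hessians or higher moments, reweight and filter examples, partition the input space, or train a large neural network. With enough parallel resources, one of these might finish in polylogarithmically many rounds.

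In this paper we rule this out for all methods based on averages of polynomial precision. Such methods need \emph{polynomially many rounds to do noticeably better than a coin flip}, even on almost separable data with the smallest possible spectral norm.

In Section~\ref{sec:hide} we develop the main tool. It is a low-degree polynomial that is nearly zero in $L_1$ under the uniform distribution, but nearly $\pm1$ under a distribution that has the same moments up to a much higher degree (Lemmas~\ref{lem:tile} and~\ref{lem:unit}).

In Section~\ref{sec:lower} we link copies of this polynomial into a chain, of which a learner can uncover only one link per round. The obvious chain gives itself away through correlations between neighbors (Section~\ref{sec:naive}). Rare examples of small total loss cancel these correlations (Section~\ref{sec:balanced}), which yields the main result, Theorem~\ref{thm:main}. We then obtain the same bound when each example is held by a worker who sends one short or private message (Theorem~\ref{thm:workers}).

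\paragraph{Related Work.}
Many lower bounds on rounds are known for \emph{finding a minimizer}, in parallel convex optimization \citep{nemirovski,woodworth,bubeck} and in distributed optimization \citep{arjevani}. For hard-margin SVMs, the number of matrix-vector products needed by deterministic methods is known up to logarithms \citep{kornowski,karmarkar}. The idea of a chain revealed one link at a time comes from this literature. These results do not constrain a learner that outputs a different kind of predictor.

For learning, \citet{long} asked whether large-margin halfspaces can be learned in polylogarithmic parallel time with polynomially many processors. They showed that black-box boosting cannot do this; see also \citet{karbasi,lyu}. Those bounds use an adversarial weak learner and apply only to boosting.

The closest work is that of \citet{dagan}, following \citet{smith} and \citet{daniely}. They use moment matching to show that large-margin learning, with any predictor, has exponential cost in \emph{one} round of statistical queries or locally private messages. Their bound is stronger than ours in cost and covers separable data, while ours covers polynomially many rounds. Other separations based on interaction are known for specially designed problems \citep{klnrs,joseph}. We know of no earlier polynomial lower bound on rounds for competing with linear predictors when both the statistics and the output are unrestricted.

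\section{Support Vector Machines}\label{sec:svm}

Examples $(\x,y)\in\R^d\times\{\pm1\}$, with $\norm{\x}\le1$, are drawn from an unknown distribution. The hinge loss, the SVM objective and the spectral norm are
\[
\mathcal L(\w):=\E[1-y\ve{\w}{\x}]_+,\qquad
\mathbf P(\w):=\mathcal L(\w)+\tfrac\lambda2\norm{\w}^2,\qquad
\sigma^2:=\norm{\E\,\x\x^\top}.
\]
A \emph{predictor} is any function $g:\R^d\to[-1,1]$, and its advantage is $\adv(g):=\E[y\,g(\x)]$. A $\pm1$-valued predictor has classification error $(1-\adv(g))/2$. A real-valued function has hinge loss at least $1-\adv(g)$, where $g$ is its clipping to $[-1,1]$. An upper bound on the advantage therefore covers both measures.

We model mini-batching by the statistical queries of \citet{kearns}. An \emph{$(R,Q,\tau)$-method} works in $R$ rounds. In each round it chooses, based on the earlier rounds, a collection of functions $\phi(\x,y)\in[-1,1]$. For each it receives a \emph{valid answer}, meaning a number within $\tau$ of $\E\phi$. It uses at most $Q$ functions in total, and then outputs a predictor. It may be randomized, and its computation is unrestricted.

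With fresh batches of size $b\ge8\tau^{-2}\log(200Q)$, all batch averages are within $\tau/2$ of their means with probability $0.99$. So the model describes large-batch methods that read each average to precision about $\tau$. This includes gradient training of any differentiable model with bounded gradients at that precision \citep{abbe}. Some limit on access is needed when computation is free, since $O(B^2/\epsilon^2)$ raw examples suffice to compete with all $\norm{\w}\le B$.

With many rounds, learning in this model is easy. Projected subgradient descent uses $d$ queries per round, and its usual analysis gives hinge loss at most
\begin{equation}\label{eq:gd}
\min_{\norm{\w}\le B}\mathcal L(\w)+O\big(B/\sqrt R+B\sqrt d\,\tau\big).
\end{equation}

\section{Signals Hidden from Mini-Batch Averages}\label{sec:hide}

We identify a signed measure on $\{\pm1\}^V$ with its density $\rho$ relative to the uniform distribution. Thus the uniform distribution is $1$. Norms $\norm{\rho}_p$, and expectations of functions of bits unless otherwise indicated, refer to the uniform distribution. We write $\otimes$ for a product of functions of disjoint sets of bits.

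We say that $\rho$ has \emph{order at least $K$} if its Fourier coefficients $\hat\rho(S)$ vanish for all $|S|<K$. This property is preserved by linear combinations and by permutations of the bits. Orders add under $\otimes$.

We hide each bit among $m-1$ random ones, as in the pattern matrices of \citet{sherstov}. For a \emph{key} $s\in[m]^V$ and $z\in\{\pm1\}^{V\times[m]}$, put $z_s:=(z_{v,s_v})_{v\in V}$ and $\rho_s(z):=\rho(z_s)$. If $\rho$ is a distribution, then $\rho_s$ draws the bits at the secret positions from $\rho$, and all other bits uniformly. The seminorm
\[
\norm{\rho}_*:=\sup_{|\phi|\le1}\ \E_s\,\big|\E_z[\phi(z)\rho_s(z)]\big|,
\]
with $s$ uniform, measures how much of $\rho$ a query can see without knowing the key. We bound it by the usual Fourier argument for statistical queries \citep{blum}.

\begin{lemma}\label{lem:hide}
We have $\norm{\rho\otimes\rho'}_*\le\norm{\rho}_*\norm{\rho'}_1$. If $\rho$ has order at least $K$, then $\norm{\rho}_*\le m^{-K/2}\norm{\rho}_2$.
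\end{lemma}

\begin{proof}
Fix the key of the second factor and integrate $\phi$ against that factor. The result is bounded by $\norm{\rho'}_1$ and does not depend on the first key. This proves the first claim.

For the second, let $S_s:=\{(v,s_v):v\in S\}$. By Cauchy--Schwarz,
\[
\big(\E_z[\phi\rho_s]\big)^2=\Big(\sum_{|S|\ge K}\hat\rho(S)\hat\phi(S_s)\Big)^2
\le\norm{\rho}_2^2\sum_{|S|\ge K}\hat\phi(S_s)^2 .
\]
Each Fourier coefficient of $\phi$ occurs in the last sum with probability at most $m^{-K}$, and $\norm{\phi}_2\le1$.
\end{proof}

We now need a low-degree polynomial whose magnitude can be increased without changing low moments. Call $2N$ bits a \emph{group}, and $r$ groups a \emph{tile}. Let $G_i$ be half the sum of the bits in the $i$th group.

\begin{lemma}\label{lem:tile}
For every $k$ there are integers $N,r_0$ and a constant $c\in(0,1]$ such that the following holds for all large multiples $r$ of $r_0$. On a tile there are a polynomial $h=Z^{-1}G_1\cdots G_r$ with $Z\ge1$, an event $A$ of probability $p>0$, and a function $f$, such that
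\begin{enumerate}
\item[(i)] $|h|=1$ on $A$, and $A$ is invariant under negating any one group;
\item[(ii)] $\E|h|\le(r+1)^Np$;
\item[(iii)] $\one_A-f$ has order at least $kr$, and $\norm{f}_\infty\le\frac12e^{-cr}$.
\end{enumerate}
\end{lemma}

The proof is in the appendix. The lemma says that $A$ carries an inverse-polynomial share of the $L_1$ norm of $h$, while polynomials of degree less than $kr$ cannot tell $\one_A$ from an exponentially small function. In particular, every such polynomial that dominates $|h|$ has mean exponentially larger than $\E|h|$.

Fix $k\ge3$ and the objects of Lemma~\ref{lem:tile}. Put
\[
\theta:=e^{-cr},\qquad \omega:=p/\theta,\qquad J:=\lceil r/\omega\rceil,\qquad
\delta:=e^{-cr/2},\qquad \zeta:=2\cdot4^{Nr}m^{-r/2}.
\]
By (iii) we have $p=\E f\le\theta/2$, so $\omega\le\frac12$. Also $p\ge4^{-Nr}$. Write $\rho\approx_\epsilon\rho'$ if $\rho-\rho'$ has order at least $kr$ and $\norm{\rho-\rho'}_*\le\epsilon$. By Lemma~\ref{lem:hide},
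\begin{equation}\label{eq:tensor}
\rho\approx_\epsilon\rho'\quad\Longrightarrow\quad
\rho\otimes\rho''\approx_{\epsilon\norm{\rho''}_1}\rho'\otimes\rho''.
\end{equation}
A \emph{unit} consists of $J$ tiles, and $F$ is the sum of $h$ over these tiles. The next lemma sets $F$ to $-1$, $0$ or $1$, in such a way that a random sign looks like $0$.

\begin{lemma}\label{lem:unit}
For large $r$ there are distributions $\mu_1,\mu_{-1}$ on a unit such that, with $\mu_0:=1$, $\bar\mu:=(\mu_1+\mu_{-1})/2$ and $\nu:=(\mu_1-\mu_{-1})/2$,
\begin{enumerate}
\item[(i)] $\E_{\mu_a}|F-a|\le\delta$ for $a\in\{-1,0,1\}$;
\item[(ii)] $\bar\mu\approx_{\zeta^k}1$;
\item[(iii)] for $j\ge1$, $\nu^{\otimes j}$ has order at least $jr$, and $\norm{\nu^{\otimes j}}_*\le\zeta^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $q:=1-f/\theta$ takes values in $[\frac12,\frac32]$ and has mean $1-\omega$. Also, $(1\pm h)\one_A/p$ is the uniform distribution on $A\cap\{h=\pm1\}$. Define
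\[
\mu_{\pm1}:=\sum_{j=1}^J q^{\otimes(j-1)}\otimes\omega\,\frac{(1\pm h)\one_A}{p}\otimes1^{\otimes(J-j)}\ +\ q^{\otimes J}.
\]
This is a mixture of product distributions, with weights $\omega(1-\omega)^{j-1}$ and $(1-\omega)^J$.

In the $j$th component, tile $j$ has $h=\pm1$. The other tiles, and all tiles of the last component, have density at most $3$. Since $J\le2r\theta/p$,
\[
\E_{\mu_a}|F-a|\le3J\,\E|h|+(1-\omega)^J\le6r(r+1)^N\theta+e^{-r}\le\delta
\]
for large $r$. The same bound holds for $a=0$, which proves (i).

Telescoping gives $1=\sum_jq^{\otimes(j-1)}\otimes(f/\theta)\otimes1^{\otimes(J-j)}+q^{\otimes J}$. Hence, omitting uniform factors,
\[
\bar\mu-1=\sum_j\omega\,q^{\otimes(j-1)}\otimes\frac{\one_A-f}{p},\qquad
\nu=\sum_j\omega\,q^{\otimes(j-1)}\otimes\frac{h\one_A}{p},
\]
where $\sum_j\omega\norm{q^{\otimes(j-1)}}_1\le1$. The function $(\one_A-f)/p$ has order at least $kr$ and $L_2$ norm at most $2\cdot4^{Nr}$. So Lemma~\ref{lem:hide} gives (ii).

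The function $h\one_A/p$ is odd in each of the $r$ groups, so it has order at least $r$. Its $L_2$ norm is at most $4^{Nr}$. Expand $\nu^{\otimes j}$ and apply Lemma~\ref{lem:hide} to the factor $(h\one_A/p)^{\otimes j}$ in each term. This gives (iii).
\end{proof}

\section{Mini-Batches in Learning with Arbitrary Predictors}\label{sec:lower}

From now on the label $y$ is a uniform sign that is never hidden. Densities may depend on $y$, and $\approx_\epsilon$ is required for each value of $y$.

\subsection{A Naive Chain}\label{sec:naive}

Take $T$ units and choose $t\in[T]$ uniformly. Draw unit $t$ from $\mu_y$, unit $t+1$ (if it exists) from $\mu_{-y}$, and the rest uniformly. Then $\sum_j(T+1-j)F_j$ is close to $y$. Up to hidden terms, the density for a given $t<T$ is
\[
(1+y\nu_t)(1-y\nu_{t+1})=1+y(\nu_t-\nu_{t+1})-\nu_t\nu_{t+1}.
\]
The terms containing $y$ telescope when we average over $t$, so only the first unit is visibly correlated with the label. However, the products $\nu_t\nu_{t+1}$ survive. They expose the whole chain at once, through moments of degree $2r$.

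We will cancel them with rare examples in which two neighbors take large values of correlated sign. A value of size $\Gamma$ contributes $\Gamma^2$ to the correlation, but only $\Gamma$ to the hinge loss.

\subsection{A Balanced Chain}\label{sec:balanced}

A \emph{block} consists of $L$ units. Let $H$ be the sum of $F$ over them, and let $\bar\nu$ be the average of $\nu$ over them, so that $\norm{\bar\nu}_1\le1$. Assume $L\zeta\le\frac12$, and put $\Gamma:=3^{-k}\sqrt L$ and $\epsilon_1:=3(L\zeta)^k$.

\begin{lemma}\label{lem:block}
For $a=\pm1$ there are distributions $P_a,W_a$ on a block with
\begin{align*}
P_a&\approx_{\epsilon_1}1+a\bar\nu, & \E_{P_a}|H-a|&\le L\delta,\\
W_a&\approx_{\epsilon_1}1+a\Gamma\bar\nu, & \E_{W_a}|H|&\le2\sqrt L+L\delta .
\end{align*}
Under the uniform distribution, $\E|H|\le L\delta$.
\end{lemma}

\begin{proof}
For $P_a$, draw one uniformly chosen unit from $\mu_a$ and the others uniformly. The claims about $P_a$ and about the uniform distribution follow from Lemma~\ref{lem:unit}.

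For $W_a$ we use Bonami's inequality: a polynomial $u$ of degree at most $k$ on $\{\pm1\}^L$ satisfies $\norm{u}_4\le3^{k/2}\norm{u}_2$ \citep[Chapter~9]{odonnell}. By H\"older's inequality, $\norm{u}_2\le3^k\norm{u}_1$. So on these polynomials the functional $u\mapsto\frac\Gamma L\E[u(\xi)\sum_i\xi_i]$ is bounded by $\norm{u}_1$. By Hahn--Banach, there is $\psi:\{\pm1\}^L\to[-1,1]$ whose part of degree at most $k$ equals $\frac\Gamma L\sum_i\xi_i$.

Draw $\xi$ from the density $1+a\psi$, and then draw each unit $i$ independently from $\mu_{\xi_i}$. Call the result $W_a$. Since $1+a\psi\le2$, the bound on $\E_{W_a}|H|$ follows. Writing $\mu_{\xi_i}=\bar\mu+\xi_i\nu$ gives
\[
W_a=\bar\mu^{\otimes L}+a\sum_{S\subseteq[L]}\hat\psi(S)\,\nu^{\otimes S}\otimes\bar\mu^{\otimes([L]\setminus S)} .
\]
In the first term and in the terms with $|S|=1$, replace the factors $\bar\mu$ by $1$ one at a time. By \eqref{eq:tensor} the total error is at most $(L+L^2)\zeta^k$, and the result is $1+a\Gamma\bar\nu$. The remaining nonzero terms have $|S|>k$. By Lemma~\ref{lem:unit}(iii) they have order at least $kr$, and total seminorm at most $\sum_{j>k}(L\zeta)^j\le(L\zeta)^k$.
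\end{proof}

Take $T$ blocks and let $\eta:=1/(1+\Gamma^2)$. A superscript $t$ indicates the block on which a distribution acts, and blocks that are not mentioned are uniform. Define the distributions
\begin{align*}
\mathrm{Link}_t&:=(1-\eta)\,P^t_y\otimes P^{t+1}_{-y}+\frac\eta2\sum_{a=\pm1}W^t_a\otimes W^{t+1}_a &&(t<T),\\
\mathrm{End}_t&:=(1-\eta)\,P^t_y+\frac\eta2\sum_{a=\pm1}W^t_a &&(t\le T),\\
D^{(t)}&:=\frac1T\Big(\sum_{j<t}\mathrm{Link}_j+\mathrm{End}_t+(T-t)\cdot1\Big) &&(t\le T).
\end{align*}
The data will come from $D:=D^{(T)}$. The distribution $D^{(t)}$ is the same chain cut off at block $t$.

\begin{lemma}\label{lem:chain}
For every $t\in[T]$:
\begin{enumerate}
\item[(i)] The density $D^{(t)}$ depends only on $y$ and blocks $1,\dots,t$. With probability $1-t/T$, it draws $y$ independently of all the bits.
\item[(ii)] The difference $D-D^{(t)}$ depends only on $y$ and blocks $t,\dots,T$, and $D\approx_{12\epsilon_1}D^{(t)}$.
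\end{enumerate}
Moreover, the marginal of $D$ on the bits differs from $1$ by a function of order at least $kr$, and
\begin{equation}\label{eq:fit}
\E_D\Big|y-\sum_{t=1}^T(T+1-t)H_t\Big|\le T^2L\delta+\frac{5\cdot9^k\,T}{\sqrt L}.
\end{equation}
\end{lemma}

\begin{proof}
Part (i) and the first claim of (ii) are immediate from the definitions. In $\mathrm{Link}_t$, replace the factors one at a time, using Lemma~\ref{lem:block} and \eqref{eq:tensor}. The error is at most $3(1-\eta)\epsilon_1+\eta(2+\Gamma)\epsilon_1\le6\epsilon_1$. Since $\eta\Gamma^2=1-\eta$,
\begin{align*}
\mathrm{Link}_t&\approx_{6\epsilon_1}(1-\eta)(1+y\bar\nu_t)(1-y\bar\nu_{t+1})+\eta(1+\Gamma^2\bar\nu_t\bar\nu_{t+1})\\
&=1+(1-\eta)\,y\,(\bar\nu_t-\bar\nu_{t+1}).
\end{align*}
Similarly, $\mathrm{End}_t\approx_{6\epsilon_1}1+(1-\eta)y\bar\nu_t$. Substitute these into
\[
T(D-D^{(t)})=\sum_{j=t}^{T-1}\mathrm{Link}_j+\mathrm{End}_T-\mathrm{End}_t-(T-t).
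\]
The main terms cancel and at most $T+1$ errors remain, which proves (ii). The same substitution gives $D\approx_{6\epsilon_1}1+(1-\eta)y\bar\nu_1/T$. Averaging over $y$ proves the claim about the marginal.

For \eqref{eq:fit}, consider first a component built from the $P_a$. Each $H_t$ is within $L\delta$ in $L_1$ of its intended value $y$, $-y$ or $0$. The intended values, weighted by $T+1-t$, sum to exactly $y$. So the error is at most $T^2L\delta$. In a component built from the $W_a$, the error is at most $1+4T\sqrt L+T^2L\delta$. These components have total weight $\eta\le9^k/L$.
\end{proof}

It remains to express the chain in linear features, and to check that each round advances by only one block.

\begin{theorem}\label{thm:main}
For every integer $\kappa\ge1$ there is $\alpha>0$ such that, for all large $B$, there is a finite family of distributions $\mathcal D_s$ on labeled unit vectors in $\R^d$, with $d\le B^2$, that has the following properties.
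\begin{enumerate}
\item[(a)] Each $\mathcal D_s$ is isotropic: $\E\,\x\x^\top=I/d$.
\item[(b)] For each $s$ there is $\w_s$ with $\norm{\w_s}\le B$ and
$\mathcal L(\w_s)\le\E|y-\ve{\w_s}{\x}|\le B^{-\alpha}$.
\item[(c)] For every $(R,B^\kappa,B^{-\kappa})$-method with $R\le B^\alpha$, there are valid answers under which its output $g$ satisfies
\[
\adv(g)\le B^{-\alpha}
\]
with probability at least $1-1/B$, over a uniform $s$ and the method's coins.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parameters.} Apply Lemma~\ref{lem:tile} with $k:=16\kappa+24$. Put
\[
T:=\lfloor\delta^{-1/10}\rfloor,\qquad L:=T^6,\qquad d_0:=TLJ(2N)^r .
\]
We have $T,L\le e^r$ and $J\le2r4^{Nr}$. So we can fix $m\ge16$, depending only on $N$, such that $Td_0\le m^{r/2}$ and $L\zeta\le m^{-r/4}$ for all admissible $r$. Let $r$ be the largest multiple of $r_0$ with $m^r\le B$, and let $\alpha:=c/(200\ln m)$. For large $B$ we have $m^r\ge\sqrt B$, and therefore
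\begin{equation}\label{eq:params}
T\ge B^{3\alpha},\qquad \epsilon_2:=12\epsilon_1\le36B^{-k/8}\le B^{-2\kappa-2}.
\end{equation}

\emph{Features.} Draw $(z,y)$ from $D_s$. Consider the monomials obtained by choosing a tile, and then one of the $2Nm$ coordinates of $z$ from each of its $r$ groups. There are $d:=d_0m^r\le B^2$ of them. Let $\x$ be the vector of these monomials divided by $\sqrt d$, and let $\mathcal D_s$ be the law of $(\x,y)$.

A product of two distinct features is proportional to a nonconstant monomial of degree at most $2r<kr$. It has mean zero by Lemma~\ref{lem:chain}, which proves (a).

The polynomial $\sum_t(T+1-t)H_t(z_s)$ uses $d_0$ of the monomials, each with coefficient at most $T$. It thus equals $\ve{\w_s}{\x}$ for a vector with
\[
\norm{\w_s}\le T\sqrt{d\,d_0}=Td_0m^{r/2}\le B .
\]
The right side of \eqref{eq:fit} is at most $(1+5\cdot9^k)/T^2\le B^{-\alpha}$ for large $B$. This proves (b).

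\emph{Rounds.} Fix the method's coins. Queries may be viewed as functions of $(z,y)$. Consider the \emph{ideal run}, in which every query of round $t$ is answered by its exact mean under $D^{(t)}_s$. By Lemma~\ref{lem:chain}(i) and induction, the queries of round $t$ depend only on the keys of blocks $1,\dots,t-1$.

Condition on those keys, so that a query $\phi$ of round $t$ is fixed. By Lemma~\ref{lem:chain}(ii), the function $(D-D^{(t)})_s$ depends only on the remaining keys, which are still uniform. Hence
\begin{equation}\label{eq:step}
\E\Big[\,\big|\E_{D_s}\phi-\E_{D^{(t)}_s}\phi\big|\ \Big|\ \text{keys of blocks }1,\dots,t-1\Big]\le\epsilon_2 .
\end{equation}
Treat $y\,g(\x)$ as one more query, asked in round $R+1\le T$. By Markov's inequality and a union bound, all the differences in \eqref{eq:step} are at most $B^{-\kappa}$, except with probability $(B^\kappa+1)B^\kappa\epsilon_2\le1/B$.

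In the actual run, give the ideal answer whenever it is valid, and the true mean otherwise. Outside the exceptional event the two runs coincide. By Lemma~\ref{lem:chain}(i) and \eqref{eq:params} we then have
\[
\adv(g)\le\E_{D_s^{(R+1)}}[y\,g(\x)]+B^{-\kappa}\le\frac{R+1}T+B^{-\kappa}\le B^{-\alpha}.\qedhere
\]
\end{proof}

\textbf{Parallelization speedup.} For $\kappa\ge5$, the bound \eqref{eq:gd} shows that the same budget of queries and precision reaches hinge loss $O(B^{-\alpha})$ in $B^3$ rounds. So the obstacle in Theorem~\ref{thm:main} is the number of rounds alone. For any such polynomial budget, the round complexity is $B^{\Theta(1)}$.

In terms of the regularized objective, take $\lambda=B^{-3}$. Then $\mathbf P(\w_s)\le2B^{-\alpha}$, so solving the SVM to accuracy $0.01$ gives about $99\%$ classification accuracy. Yet reaching $51\%$ with any predictor takes more than $\lambda^{-\alpha/3}$ rounds.

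The data have $\sigma^2=1/d$, the least possible value for unit vectors. This is the most favorable case for the analysis of \citet{takac}, whose speedup is then linear up to $b\approx d$. A polynomial plateau remains for every method in the model.

The linear growth of the loss matters here. If the fit in (b) held in $L_2$ instead of $L_1$, a single round would suffice, because the least-squares solution on isotropic data is $d\,\E[y\x]$.

\subsection{Short and Private Messages}

The lower bound does not depend on adversarial rounding. Suppose that each of $n$ workers holds one independent example and speaks once. In each round, a server picks a batch of new workers and a channel $C(o\mid\x,y)$ for each, based on the earlier rounds. Each worker sends a message $o$, from a countable set, drawn from its channel. At the end the server outputs a predictor.

Define the \emph{leakage} of a channel as $\sum_o\sup_{\x,y}C(o\mid\x,y)$. A message of $\ell$ bits has leakage at most $2^\ell$. An $\varepsilon$-locally private message \citep{klnrs}, of any length, has leakage at most $e^\varepsilon$.

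\begin{theorem}\label{thm:workers}
Take the family of Theorem~\ref{thm:main}, with $s$ uniform. Every protocol with at most $B^\kappa$ workers, leakage at most $B^\kappa$ per worker, and at most $B^\alpha$ rounds has $\E[\adv(g)]\le B^{-\alpha}$.
\end{theorem}

\begin{proof}
In the ideal run, draw the examples of round $t$ from $D_s^{(t)}$. The history before round $t$ is then independent of the keys of blocks $t,\dots,T$. So \eqref{eq:step} also holds conditionally on this history.

For a channel of round $t$, apply it to $C(o\mid\cdot)/\sup C(o\mid\cdot)$ for each possible message $o$, and sum with weights $\sup C(o\mid\cdot)$. The laws of the message under $D_s$ and under $D_s^{(t)}$ have expected total variation distance at most $B^\kappa\epsilon_2$. Coupling the actual and ideal runs message by message, they differ with probability at most $B^{2\kappa}\epsilon_2\le B^{-2}$.

By \eqref{eq:step} for round $R+1$, the output of the ideal run has expected advantage at most $(R+1)/T+\epsilon_2$ on $\mathcal D_s$. Hence $\E[\adv(g)]\le(R+1)/T+\epsilon_2+2B^{-2}\le B^{-\alpha}$.
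\end{proof}

Again, polynomially many rounds suffice. Each worker can send one unbiased random sign for a random coordinate of its subgradient, and the server can run stochastic gradient descent on these estimates.

\section{Conclusion}

\textbf{Contribution.} For non-separable SVMs, the polynomial number of rounds left after mini-batching is a property of the learning problem in the statistical query model. No choice of optimizer, statistics or predictor class removes it.

\textbf{Generality.} The labels in Theorem~\ref{thm:main} are close to a linear function in $L_1$, so the theorem also applies to absolute-loss regression. Multiplying $\w_s$ by $\ln B$ makes the logistic loss $O(B^{-\alpha}\ln B)$, so it applies to logistic regression as well.

\textbf{Limitations.} The exponent $\alpha$ is very small and depends on $\kappa$, and we do not determine its best value. The data have small but positive hinge loss. The learner sees averages or short messages rather than raw examples, so batches whose averages are precise enough to reveal individual examples are not covered. In particular, we do not settle the question of \citet{long} in its original form, which concerns exactly separable data and unrestricted parallel algorithms.

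\appendix

\section{Proof of Lemma~\ref{lem:tile}}

The event $A$ will fix how many of the $|G_i|$ take each value, in the proportions that dominate $\E|G_1\cdots G_r|$. For $a\ll\sqrt N$, about $ra/N$ groups then have value $a$. A polynomial needs degree about $N/a^2$ in a group to tell the value $a$ from a much smaller one, and lowering some of these values leads to much more probable events. Each value $a$ thus contributes about $r/a$ to the order. These contributions add, and their sum exceeds $kr$ once $N$ is large.

Let $G$ be half the sum of $2N$ uniform signs, and let $\beta(v):=\Pr(G=v)$. We have $\beta(0)\ge1/(2\sqrt N)$ and $\E|G|\le\sqrt{N/2}$. For $0\le v\le N/2$,
\begin{equation}\label{eq:binom}
1\ge\frac{\beta(v)}{\beta(0)}=\prod_{j=1}^v\Big(1-\frac v{N+j}\Big)\ge e^{-2v^2/N}.
\end{equation}
Fix $M:=2000$. Let $\mathcal P$ be the set of primes $a$ with $M\le a\le\sqrt N/(3M)$. We use primes so that the sets $\mathcal N_a$ below overlap little. For $a\in\mathcal P$ put
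\[
t_a:=\Big\lfloor\frac N{8M^2a^2}\Big\rfloor\ge1,\qquad
\mathcal N_a:=\{\lceil a/M\rceil\}\cup\{iMa:\ i=1,3,\dots,2t_a-1\}.
\]
All elements of $\mathcal N_a$ lie in $[1,N/2]$. We begin with a single group. Here we use Lagrange interpolation, as is customary for dual polynomials \citep{spalek}.

\begin{lemma}\label{lem:interp}
For $a\in\mathcal P$ there are numbers $\gamma_a(v)$, $v\in\mathcal N_a$, such that $u(a)=\sum_v\gamma_a(v)u(v)$ for every even polynomial $u$ of degree at most $2t_a$, and
\[
\sum_{v\in\mathcal N_a}|\gamma_a(v)|\,v\,\frac{\beta(0)}{\beta(v)}\le\frac{5a}M .
\]
\end{lemma}

\begin{proof}
Write $t=t_a$ and $v_0=\lceil a/M\rceil\le2a/M$. Let $\gamma_a$ be the Lagrange weights at the point $a^2$ for the $t+1$ nodes $v^2$, $v\in\mathcal N_a$. These give the required identity. Below, $i$ and $j$ range over $1,3,\dots,2t-1$.

First,
\[
\gamma_a(v_0)=\prod_j\frac{(jMa)^2-a^2}{(jMa)^2-v_0^2}\in(0,1].
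\]
By \eqref{eq:binom}, this node contributes at most $2e^{1/4}a/M$ to the sum. Next,
\[
|\gamma_a(iMa)|=\frac{a^2-v_0^2}{(iMa)^2-v_0^2}\prod_{j\ne i}\frac{j^2-M^{-2}}{|j^2-i^2|}
\le\frac{\Pi_i}{i^2M^2},\qquad \Pi_i:=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}.
\]
Wallis's product gives $\Pi_1\le4/\pi$. For $i=2l+1$ we have
\[
\prod_{j\ne i}|j^2-i^2|=4^{t-1}(t+l)!\,(t-1-l)!\,/\,i ,
\]
and therefore
\[
\frac{\Pi_i}{\Pi_1}=\frac1i\prod_{n=1}^l\frac{t-n}{t+n}\le\frac1i\,e^{-l(l+1)/t}=\frac1i\,e^{-(i^2-1)/(4t)}.
\]
By \eqref{eq:binom} and the choice of $t$, we have $\beta(0)/\beta(iMa)\le e^{i^2/(4t)}$. So the nodes $iMa$ contribute at most
\[
\frac aM\cdot\frac4\pi\,e^{1/4}\sum_i\frac1{i^2}\le\frac\pi2\,e^{1/4}\,\frac aM .
\]
Finally, $(2+\pi/2)e^{1/4}<5$.
\end{proof}

Let $U_v$ be the uniform distribution on $\{|G|=v\}$. The mean of a monomial of degree $j$, given $G=v$, is a polynomial in $v$ of degree at most $j$ \citep{minsky}. Its mean under $U_v$ is the even part of that polynomial. So Lemma~\ref{lem:interp} gives
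\begin{equation}\label{eq:oneorder}
U_a-\sum_v\gamma_a(v)U_v\quad\text{has order at least}\quad2t_a\ge\frac N{8M^2a^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tile}]
\emph{The event.} Put
\[
K:=\frac r{\E|G|},\qquad n_v:=2Kv\beta(v)\quad(1\le v\le N),\qquad
\ell_a:=\frac{n_a}{M^2+2}\quad(a\in\mathcal P).
\]
Then $\sum_vn_v=r$. The ratios $n_v/r$ are rational and depend only on $N$. Choose $r_0$ so that all $n_v$ and $\ell_a/2$ are integers whenever $r_0$ divides $r$.

For a vector $n'=(n'_1,\dots,n'_N)$ of nonnegative integers with sum $r$, let $A(n')$ be the event that exactly $n'_v$ groups have $|G_i|=v$, for each $v$. Its probability is
\[
p(n')=r!\prod_v\frac{(2\beta(v))^{n'_v}}{n'_v!}.
\]
Set $A:=A(n)$, $p:=p(n)$ and $Z:=\prod_vv^{n_v}$. Then (i) holds.

The quantity $pZ/(\E|G|)^r=p/\E|h|$ is the probability that $r$ independent draws from the distribution $(n_v/r)_v$ have counts exactly $n$. This is the most likely of at most $(r+1)^N$ count vectors, so its probability is at least $(r+1)^{-N}$ \citep[Section~11.1]{cover}. This proves (ii).

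\emph{The function $f$.} Define a linear map $\Phi$ from homogeneous polynomials of degree $r$ in $X_1,\dots,X_N$ to signed measures on a tile, by
\[
\Phi(X^{n'}):=\one_{A(n')}/p(n').
\]
On a product of $r$ linear forms, $\Phi$ acts as follows: replace each $X_v$ by $U_v$, take the tensor product, and average over permutations of the groups. This holds for monomials, and hence in general by multilinearity. Put
\begin{gather*}
S_a:=\sum_v\gamma_a(v)X_v,\qquad
R_a:=\sum_{j<\ell_a/2}\binom{\ell_a}j(X_a-S_a)^jS_a^{\ell_a-j},\\
Y:=X^n\prod_{a\in\mathcal P}\frac{X_a^{\ell_a}-R_a}{X_a^{\ell_a}},\qquad
f:=p\,\Phi(X^n-Y).
\end{gather*}
Since $\ell_a\le n_a$, $Y$ is a homogeneous polynomial of degree $r$. Also $\one_A-f=p\,\Phi(Y)$.

\emph{The order.} By the binomial theorem, $X_a^{\ell_a}-R_a$ is divisible by $(X_a-S_a)^{\ell_a/2}$. So $Y$ is a linear combination of products of linear forms, each containing $\ell_a/2$ copies of $X_a-S_a$ for every $a\in\mathcal P$. The bounds on $\beta(0)$ and $\E|G|$, with \eqref{eq:binom}, give $n_a\ge\sqrt2e^{-1/4}ra/N\ge ra/N$. By \eqref{eq:oneorder}, the order of $\Phi(Y)$ is thus at least
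\[
\sum_{a\in\mathcal P}\frac{\ell_a}2\cdot\frac N{8M^2a^2}\ \ge\ \frac r{16M^2(M^2+2)}\sum_{a\in\mathcal P}\frac1a .
\]
The sum of the reciprocals of the primes diverges. We fix $N$ so large that the right side is at least $kr$.

\emph{The size of $f$.} A monomial $X^{n'}$ of $X^n-Y$ contributes to $\norm{f}_\infty$ at most the absolute value of its coefficient times $p(n)/p(n')$. Expand
\begin{equation}\label{eq:expand}
X^n-Y=-\sum_{\emptyset\ne I\subseteq\mathcal P}(-1)^{|I|}\,X^n\prod_{a\in I}\frac{R_a}{X_a^{\ell_a}} .
\end{equation}
A monomial in the term indexed by $I$ is obtained from $X^n$ by removing $\ell_a$ copies of $X_a$ for each $a\in I$, and inserting a monomial $\prod_vX_v^{i_v}$ of $\prod_{a\in I}R_a$. Equally many factors are removed and inserted.

We first bound $i_v$. The polynomial $R_a$ has degree $\ell_a$, and involves $X_v$ only if $v=a$ or $v\in\mathcal N_a$. The distinct primes dividing $v$ sum to at most $v$. The integers $a$ with $\lceil a/M\rceil=v$ sum to at most $M^2v$. So the relevant values of $a$ sum to at most $(M^2+2)v$. Since $\ell_a\le2K\beta(0)a/(M^2+2)$, we get $i_v\le2K\beta(0)v$. Therefore
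\[
\frac{n_v+i_v}{2\beta(v)}\le K\pi_v,\qquad\text{where}\quad\pi_v:=\frac{2v\beta(0)}{\beta(v)}.
\]
Also $\ell_a\le n_a/2$, so $(n_a-\ell_a)/(2\beta(a))\ge Ka/2$. Comparing the factorials in $p(n)$ and $p(n')$ now gives
\begin{equation}\label{eq:ratio}
\frac{p(n)}{p(n')}\le\prod_v\Big(\frac{n_v+i_v}{2\beta(v)}\Big)^{i_v}\prod_{a\in I}\Big(\frac{2\beta(a)}{n_a-\ell_a}\Big)^{\ell_a}
\le\prod_v\pi_v^{i_v}\prod_{a\in I}\Big(\frac2a\Big)^{\ell_a}.
\end{equation}

For a polynomial in the $X_v$, let $|\cdot|_\pi$ be its value at $X_v=\pi_v$ after all coefficients are replaced by their absolute values. This norm is submultiplicative. By Lemma~\ref{lem:interp} and \eqref{eq:binom},
\[
|S_a|_\pi\le\frac{10a}M,\qquad |X_a-S_a|_\pi\le2e^{1/4}a+\frac{10a}M\le3a .
\]
Every term of $R_a$ has at least $\ell_a/2$ factors $S_a$. Hence
\[
\Big(\frac2a\Big)^{\ell_a}|R_a|_\pi\le\Big(\frac2a\Big)^{\ell_a}2^{\ell_a}\Big(\frac{30a^2}M\Big)^{\ell_a/2}
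=\Big(4\sqrt{30/M}\Big)^{\ell_a}\le2^{-\ell_a}.
\]
Combining this with \eqref{eq:expand} and \eqref{eq:ratio},
\[
\norm{f}_\infty\le\prod_{a\in\mathcal P}\big(1+2^{-\ell_a}\big)-1 .
\]
The set $\mathcal P$ is now fixed, and each $\ell_a$ is a fixed positive multiple of $r$. So the right side is at most $\frac12e^{-cr}$ for some $c\in(0,1]$ and all large $r$. This completes the proof of (iii).
\end{proof}

\end{document}
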